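# Safe Opponent Exploitation When Losses Are Irreversible: A Horizon-Free Approximation Scheme

Claude

*Autonomous unpublished manuscript*

## Abstract

Asymptotic safety is cheap in a repeated game, because any single loss is eventually averaged away. Once play changes a persistent state this is no longer true, and the best safe exploiter solves an optimization problem over an infinite game tree. We show that this problem has an approximation of polynomial size. Our setting is an undiscounted sequence of imperfect-information games, linked by finitely many public states, with private information revealed after each game. We are given a stationary opponent model and a baseline whose known guarantees are within δ of optimal. For any attainable safety level, we compute a strategy that meets that level up to δ + ε. Against the model, it earns at most ε less than any strategy that meets the level. The running time is polynomial in the input size and 1/ε, with no dependence on a horizon or mixing time. The result extends to learning which of a fixed number of separated models is present. Exponentially small error is #P-hard.

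**Keywords:** Safety, Exploitation, Stochastic Games, Approximation Algorithms

## 1 Introduction

An agent that departs from equilibrium to profit from a weak opponent can be punished by a strong one who only pretended to be weak. Ganzfried and Sandholm [6] control this risk by spending only what the agent has won in expectation. A recent paper [2] argues that such accounting does not scale. It proposes *asymptotic safety*, which constrains only the long-run average payoff, and proves that spending realized winnings achieves it.

That argument uses the fact that the game resets after every round. Many interactions do not. Chips carry over in a tournament, negotiations break down, and a lost board position stays lost. One mistake can then change the long-run average, so even asymptotic safety limits exploitation. The optimal tradeoff depends on the history of play. The standard ways of computing it [9, 13] work on the whole game tree, which is infinite even with a handful of states.

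We show that the tree is not needed. Suppose there are n public states, private information is revealed after each hand, and the opponent moves fewer than H times per hand. Given a stationary opponent model and a baseline with known guarantees, a strategy with two ledgers is near-optimal among all history-dependent strategies (Theorem 4.1). The first ledger is kept in expectation and pays for irreversible risks. The second counts realized winnings and guards the long run. The first ledger needs only O(nH²/ε⁸) values, **whatever the transition probabilities are**, so the strategy can be computed in polynomial time. The baseline's error is paid once and does not compound with depth.

The main difficulty is that the first ledger may be rounded an arbitrarily large number of times, so a bound on each rounding error is not enough. We show that ledger updates can be dropped when they are small, and that the total cost of dropping them is controlled by the number of states.

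For ordinary stochastic games and expected payoffs, a recent value-approximation algorithm [7] lets us approximate the tradeoff with no baseline supplied (Corollary 5.1). We also obtain near-optimal safe learning among a fixed number of separated models (Theorem 5.2). Finally, the dependence on 1/ε cannot be made polylogarithmic unless #P-hard problems are tractable (Proposition 5.3).

## 2 Related Work

The tradeoff we compute is that of the ε-safe best response [13] and the restricted Nash response [9]. Recent work schedules such responses from data and certifies the deployed strategy [12]. Ledger methods [2, 6], their extension to imperfect baselines [8], and no-regret learning with constant risk [16] all concern games that reset.

The closest result is the beyond worst-case synthesis of Bruyère et al. [4]. They maximize mean payoff against a stochastic model subject to a worst-case threshold. Their games are turn-based and have no chance moves, and the threshold must hold on every play. Our second phase follows their idea of settling in a recurrent set and monitoring payoffs. Our guarantee is probabilistic, so risk can be traded between branches, and we allow chance, simultaneous moves and hidden cards. Xu and Mannor [18] study a similar tradeoff in robust MDPs. They observe that uncertain transitions make optimal policies non-Markovian.

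Using a promised payoff as a state variable is classical [1]. McMahan [14] rounds such promises to obtain approximation schemes for constrained MDPs, at a cost polynomial in the horizon or effective horizon. Zhang et al. [19] compute payoff frontiers in finite-horizon turn-taking games. We know of no earlier bound for safe exploitation that is independent of both the horizon and the transition probabilities. One step of our proof borrows Krylov's method of smoothing a discrete Bellman solution by averaging its translates [11].

## 3 Background

A *session* has a set S of n public states. In each state the players play a *hand*, which is a finite two-player zero-sum extensive-form game with chance moves and perfect recall. Each leaf ℓ specifies a payoff r(ℓ) ∈ [0,1] to the agent and a next state s(ℓ). The leaf is announced to both players. The opponent moves fewer than H times in any hand. Play starts at s₀ and continues forever.

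A *plan* is a sequence-form strategy for one hand [10]. Under plans x and y′, leaf ℓ has probability

$$p(\ell\mid x,y')=c(\ell)\,x(\ell)\,y'(\ell),$$

where the factors are the products of the move probabilities of chance, the agent and the opponent. A leaf is *possible* under x if c(ℓ)x(ℓ) > 0. A *strategy* assigns a plan to each history of leaves. By Kuhn's theorem, private randomized memory adds no power, and we use it freely.

Repeated games are the sessions with n = 1. Finite stochastic games with observed actions are sessions with H = 2. A terminal payoff is represented by an absorbing state that pays it forever. A discount factor λ needs only two extra states: after leaf ℓ, absorb with probability 1 − λ, at payoff 1 with probability r(ℓ) and at payoff 0 otherwise.

### 3.1 Safety

Let

$$R=\liminf_{T\to\infty}\frac1T\sum_{t<T}r(\ell_t),$$

and fix a nondecreasing function φ: [0,1] → [0,1]. The *guarantee* of a strategy is the infimum of E φ(R) over all opponent strategies. Write v(s) for the supremum of the guarantees available from s. With φ(R) = R, this is safety in expectation. With φ(R) = 1{R ≥ c}, it is the probability of reaching the long-run average c. Asymptotic safety [2] asks for this probability to be one when c is the value of the repeated game.

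An *opponent model* y specifies one plan per state. A strategy's *earnings* are E R against y. The object we want is the frontier

$$F(w)=\sup\{\text{earnings of }\sigma:\ \sigma\text{ guarantees at least }w\}.$$

A *baseline* is a strategy known to guarantee at least b(s) ∈ [0,1] when started in any state s. We are given δ ∈ [0,1] with b(s) ≥ v(s) − δ for all s. The baseline is used as a black box.

The input consists of the hands, y, b and δ, with rational numbers written in binary. We assume that φ(g) ≥ z can be tested in polynomial time for rational g and z.

### 3.2 Risk What You've Won

Both algorithms discussed in [2, 6] keep a budget and play only strategies whose exploitability it covers. Risk What You've Won (RWYW) updates the budget with realized payoffs. Its variant RWYWE uses expected payoffs. When the value varies with the state, it is more convenient to track the guarantee z that the agent still owes. We call z the *floor*. The budget is then b(s) − z.

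## 4 Safe Exploitation in Sessions

### 4.1 Realized winnings are not enough

Take φ(R) = R and consider a variant of the Big Match [3]. The agent chooses Wait or Shove while the opponent simultaneously chooses Heads or Tails. Wait pays 0 or 1 by a fair coin and keeps the state. Shove absorbs at payoff 1 against Heads and at payoff 0 against Tails. The value is 1/2. The model plays Heads with probability 3/4.

If a strategy looks only at time, states and realized payoffs, its probability p of ever shoving does not depend on the opponent. It guarantees (1 − p)/2 and earns 1/2 + p/4. At guarantee 1/2 − ε, it therefore earns at most 1/2 + ε/2.

A budget kept in expectation does much better. Choose q so that ζ = q/(2(1 − q)) equals ε/N for an integer N, and start with budget ε. While the budget is positive, shove with probability q. After waiting, add ζ if the opponent played Heads and subtract ζ otherwise. If the budget reaches zero, wait forever.

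Set the floor to 1/2 minus the budget before absorption, and to the absorbing payoff afterwards. It is a submartingale against every opponent, so this strategy guarantees 1/2 − ε. Against the model the budget runs out with probability at most $3^{-N}$, so the earnings approach 3/4 as N grows.

Now let the opponent choose only after seeing a Shove. The value is unchanged, but every strategy obeys the bound 1/2 + ε/2. A general method must therefore determine which risks can be financed gradually and which cannot.

### 4.2 The two-ledger strategy

For ε ∈ (0,1], set

$$a=\frac1{\lceil 12/\varepsilon\rceil},\qquad \theta=\frac{a^5}{50nH^2},\qquad \eta=\frac{a^3\theta}{2}.$$

The *grid* is ηℤ ∩ [−2,1]. A *position* is a pair (s,z) with z on the grid and z ≤ b(s).

**Loops.** These describe exploitation that can continue forever at a fixed floor. Call a leaf *expected* if y(ℓ) > 0. For real z, a plan x is *steady* at floor z if:

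1. b(s(ℓ)) ≥ z for every expected leaf that is possible under x;
2. $\sum_{\ell\text{ unexpected}}p(\ell\mid x,y')\,(b(s(\ell))-z)\ge0$ for every opponent plan y′.

The steady plans of a state form a polytope, which can only grow as z decreases. A *loop* at floor z is a set of states, each with a steady plan, that forms a recurrent class against y. Its *rate* is its long-run average payoff against y. By condition 1, all its states have b(s) ≥ z.

At each grid floor, repeatedly select a loop of maximum rate among those disjoint from the loops already selected, until none remains. Every loop then meets a selected loop of at least its own rate, namely the first one it meets. A selected loop of rate g is *acceptable* if φ(g) ≥ z. Let ρ(s,z) be the rate of the acceptable loop containing s, or 0 if there is none.

**The floor MDP.** At position (s,z) the agent has three kinds of move.

- *Play.* Choose a plan and, for every leaf ℓ, a lottery over positions (s(ℓ),z′). We require E z′ ≥ z against **every** opponent plan.
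- *Split.* Without playing, draw a position (s,z′) from a lottery with E z′ ≥ z.
- *Stop.* Collect ρ(s,z).

Let G(s,z) be the largest expected amount collected against y. Section 5.1 computes an optimal policy, together with a bound M on its expected number of moves against y.

```
Algorithm 1: Two-ledger strategy from position (s₀, z₀)

Phase 1 (floor, kept in expectation)
  Follow the optimal policy of the floor MDP until it stops at (s, z).
  If it has not stopped after ⌈M/a⌉ moves, fall back.
  If s is in no acceptable loop at floor z, fall back.

Phase 2 (realized winnings)
  Play the plans of that loop, whose rate is g.
  Let k_j be the total payoff of the first j hands, minus j·g.
  If a leaf is unexpected, or k_j < −K·j^(2/3), fall back.

Fall back
  Start the baseline in the current state and follow it forever.
```

Here K = 3(1 + B)/a, where B is the span of the loop's bias function β. That function solves β(s) = E[r − g + β(s′)], with s′ the next state against y.

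### 4.3 Near-optimality of the two-ledger strategy

**Theorem 4.1.** *Fix a session, an opponent model, a baseline with error at most δ, and ε ∈ (0,1]. Let w ∈ [0,1] be guaranteed by some strategy, and let z₀ be the largest grid point not exceeding w − δ − 8a. Then Algorithm 1 guarantees at least w − δ − ε and earns at least F(w) − ε. Its floor takes O(nH²/ε⁸) values. Apart from the baseline, it can be computed in time polynomial in the input size and 1/ε.*

The proof has two directions. We first check that Algorithm 1 delivers what the floor MDP promises. We then show that no strategy does much better. Every strategy has a real-valued floor, and a smoothed version of G is almost a supermartingale along it. Large changes of the floor survive rounding, because their total size is bounded by their variance. Small changes matter only when they accompany a move between states with different functions G(s,·). With n states, the total amount of such movement is bounded.

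**Lemma 4.2.** *From any position (s₀,z₀), Algorithm 1 guarantees at least z₀ and earns at least G(s₀,z₀) − 2a.*

*Proof.* Let Z be the current floor, replaced permanently by b(s) if the agent falls back in state s. Against every opponent, Z is a bounded submartingale. In Phase 1 this follows from the constraints on moves and from z ≤ b(s). In Phase 2 it follows from the definition of a steady plan. Hence $E Z_\infty\ge z_0$.

Finitely many hands do not affect R. So after a fallback, the conditional expectation of φ(R) is at least $Z_\infty$. If there is no fallback, then R ≥ g and $\varphi(R)\ge\varphi(g)\ge Z_\infty$. This proves the guarantee.

Against y, Phase 1 times out with probability at most a, by Markov's inequality. In Phase 2 every leaf is expected, and $k_j$ is within B of a mean-zero martingale with increments bounded by 1 + B. By Azuma's inequality, the probability of falling back is at most $\sum_{j\ge1}\exp(-2j^{1/3}/a^2)\le a$. Otherwise R ≥ g. □

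For the converse we view a hand as the opponent does. Fix the agent's plan x. By perfect recall, each leaf and each opponent information set has a unique parent *sequence* e. This is the opponent's last information set and action, or ∅ if there is none.

Give each leaf and each information set its total reach weight under chance and x, discarding those of weight zero. Give a sequence the weight of its information set, and give ∅ weight 1. The weights of the children o of e sum to the weight of e, so they define probabilities P(o | e). The hand thus becomes a tree in which at most H random steps alternate with the opponent's choices.

A function Δ on the possible leaves is *fair* for x if Δ(ℓ) is the sum of increments d(o) along the path to ℓ, where $\sum_oP(o\mid e)\,d(o)=0$ for every e. Against any opponent plan these increments are martingale differences. In particular, EΔ = 0 and $E\Delta^2=E\sum d(o)^2$.

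**Lemma 4.3.** *Suppose σ guarantees w ≥ 0, and let U(h) be the guarantee of its continuation after history h. There is a function W on the histories possible under σ such that W(∅) = w and 0 ≤ W ≤ U, and such that ℓ ↦ W(hℓ) − W(h) is fair for σ(h).*

*Proof.* Suppose W(h) ∈ [0,U(h)] has been defined. On the tree of σ(h), put

$$\nu(\ell)=U(h\ell),\qquad \nu(e)=\sum_oP(o\mid e)\nu(o),\qquad \nu(I)=\min_\alpha\nu(I,\alpha),$$

where I is an opponent information set and α an action there. The opponent can follow the minimizing actions and then respond almost optimally, so ν(∅) ≥ U(h).

Working down the tree, put ω(∅) = W(h), ω(o) = ω(e)ν(o)/ν(e) and ω(I,α) = ω(I), reading 0/0 as 0. By induction, 0 ≤ ω ≤ ν. The increments ω(o) − ω(e) have conditional mean zero. Set W(hℓ) = ω(ℓ). □

**Lemma 4.4.** *For any fair Δ and any τ > 0, there are fair Δ′ and Δ″ with Δ = Δ′ + Δ″ such that, against every opponent plan,*

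$$|\Delta''|\le2H\tau,\qquad E|\Delta'|\le\frac{2E\Delta^2}{\tau},\qquad E[\Delta'\Delta'']=0.$$

*In particular, EΔ′² ≤ EΔ².*

*Proof.* At each sequence e, call a child *small* if |d(o)| ≤ τ and *large* otherwise. Let d′ equal d on large children. On small children, let it equal the conditional mean of d over the small children. Put d″ = d − d′.

Given e, both d′ and d″ have mean zero, they are orthogonal, and |d″| ≤ 2τ. Since d has mean zero,

$$E[\,|d'|\mid e\,]\le2E[\,|d|\,1_{\text{large}}\mid e\,]\le2E[d^2\mid e]/\tau.$$

Sum along the path. Increments at different steps are orthogonal. □

**Proposition 4.5.** *If σ guarantees w ∈ [0,1] and z₀ is as in Theorem 4.1, then (s₀,z₀) is a position and σ earns at most G(s₀,z₀) + 2a.*

*Proof.* We have −2 ≤ z₀ ≤ v(s₀) − δ ≤ b(s₀), so (s₀,z₀) is a position.

Run σ against y. Let $W_t$ be the process from Lemma 4.3, and put $u_t=W_t-\delta-5a$. Since $W_t\le v(s_t)$,

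$$-1-5a\le u_t\le b(s_t)-5a. \tag{1}$$

This holds after every possible leaf, including unexpected ones. Let $V_t$ be the conditional variance of $W_{t+1}$. Because W is a martingale in [0,1],

$$E\sum_tV_t\le1. \tag{2}$$

When discussing one hand, we condition on the past and write s, u, V, s′ and Δ for $s_t$, $u_t$, $V_t$, $s_{t+1}$ and $W_{t+1}-W_t$.

Splitting makes G(s,·) concave and nonincreasing on the grid. Let $\bar b(s)$ be the largest grid point not exceeding b(s). Define $G_s:\mathbb R\to[0,1]$ by linear interpolation on $[-2,\bar b(s)]$ and constant extension outside it. Then $G_s$ is nonincreasing everywhere and concave on that interval. It is therefore (1/a)-Lipschitz to the left of $\bar b(s)-a$.

For real D, let [D] be its unbiased random rounding to the adjacent multiples of η. Then

$$E\,|[D]|=|D|,\qquad E([D]-D)^2\le\eta|D|.$$

Call z *interior* at s if −1 − 11a ≤ z ≤ b(s) − 2a. Suppose that z is interior at s, that D is fair, and that z + D(ℓ) is interior at s(ℓ) for every possible leaf. Then

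$$G_s(z)\ge E\,G_{s'}(z+[D]). \tag{3}$$

Indeed, 2η ≤ a ≤ 1/12, so adding [D] is a legal Play move from both grid neighbors of z. Interpolating the two Bellman inequalities gives (3).

*Step 1: at a fixed nearby floor, G is almost a supermartingale.* Let z ∈ [u − 5a, u + 2a]. Apply Lemma 4.4 with τ = a/(2H), so that |Δ″| ≤ a. By (1), z is interior at s, and

$$z+\Delta'=(z-u)+(u+\Delta)-\Delta''$$

is interior at s′. So (3) applies with D = Δ′.

We also have $G_{s'}(z)\le G_{s'}(z+[\Delta'])+|[\Delta']|/a$. For [Δ′] ≤ 0 this is monotonicity. For [Δ′] > 0 it is the Lipschitz bound, since $z+[\Delta']\le\bar b(s')-a$. Hence

$$E\,G_{s'}(z)\le G_s(z)+4HV/a^2. \tag{4}$$

*Step 2: the total movement between states is bounded.* Define

$$J_t=\int_{u_t-4a}^{u_t+a}E\big[\,|G_{s_{t+1}}(z)-G_{s_t}(z)|\ \big|\ \text{past}\,\big]\,dz.$$

We claim that

$$E\sum_tJ_t\le24nH/a^2. \tag{5}$$

Fix z and let $\psi(\xi)=2\sum_{i\in S}\min\{\xi,G_i(z)\}$, which maps [0,1] into [0,2n]. Put $\xi=G_s(z)$ and $\xi'=G_{s'}(z)$. The term i = s contributes exactly (ξ′ − ξ) − |ξ′ − ξ| to ψ(ξ′) − ψ(ξ). Bounding the other terms by their supporting lines at ξ gives

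$$\psi(\xi')-\psi(\xi)\le\kappa(\xi'-\xi)-|\xi'-\xi|,$$

where κ ∈ [0,2n] does not depend on s′. So whenever (4) applies,

$$E|\xi'-\xi|\le\psi(\xi)-E\psi(\xi')+8nHV/a^2. \tag{6}$$

Open a *period* whenever none is open and $z\in[u_t-4a,u_t+a]$. Close it at the first time that $z\notin[u_t-5a,u_t+2a]$. Over a closed period the martingale $u_t$ moves by at least a. By (2) and optional stopping, the expected number of periods is at most 1 + 1/a².

Inequality (6) holds for every hand in a period, and the ψ terms telescope to at most 2n per period. Summing up to a finite time and then letting that time grow, the expected total of |ξ′ − ξ| within periods is at most

$$2n(1+1/a^2)+8nH/a^2\le12nH/a^2.$$

All the windows $[u_t-4a,u_t+a]$ lie in one interval of length 2. Integrating over z proves (5).

*Step 3: a smoothed G is almost a supermartingale along the true floor.* Let $\hat G_s(u)=E\,G_s(u-\Xi)$, where Ξ is the sum of three independent uniform variables on [0,a]. This function is concave on $[-2+3a,\bar b(s)]$. For j ≤ 3, its jth derivative is an average of jth differences of $G_s$, divided by $a^j$. Thus

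$$-1/a\le\hat G_s'\le0,\qquad|\hat G_s''|\le2/a^2,\qquad|\hat G_s'''|\le4/a^3.$$

The density of Ξ has derivative bounded by 1/a². So for every real ξ,

$$|\hat G_{s'}'(\xi)-\hat G_s'(\xi)|\le a^{-2}\int_{\xi-3a}^{\xi}|G_{s'}(z)-G_s(z)|\,dz. \tag{7}$$

Apply Lemma 4.4 again, now with τ = θ, so that |Δ″| ≤ 2Hθ ≤ a. By (1), inequality (3) applies with z = u − Ξ and D = Δ′. Averaging over Ξ and using the bound on second derivatives,

$$\hat G_s(u)\ge E\hat G_{s'}(u+[\Delta'])\ge E\hat G_{s'}(u+\Delta')-\frac{\eta E|\Delta'|}{a^2}\ge E\hat G_{s'}(u+\Delta')-aV. \tag{8}$$

Both u + Δ and u + Δ′ lie where $\hat G_{s'}$ is concave, so

$$E\hat G_{s'}(u+\Delta)\le E\hat G_{s'}(u+\Delta')+E[\hat G_{s'}'(u+\Delta')\,\Delta'']. \tag{9}$$

To bound the last term, first replace s′ by s and expand around u. The constant and linear terms vanish because EΔ″ = E[Δ′Δ″] = 0. This leaves

$$E[\hat G_s'(u+\Delta')\,\Delta'']\le2H\theta\cdot2V/a^3.$$

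Next consider the cost of the replacement. On the event |Δ′| ≤ a we use (7). The other event has probability at most V/a², and the two derivatives always differ by at most 1/a. The cost is therefore at most $2H\theta(J_t/a^2+V/a^3)$.

Put $X_t=\hat G_{s_t}(u_t)$. Combining these bounds with (8) and (9),

$$E[X_{t+1}\mid\text{past}]\le X_t+e_t,\qquad e_t=aV_t+2H\theta\,(3V_t/a^3+J_t/a^2).$$

By (2) and (5), $E\sum_te_t\le a+50nH^2\theta/a^4=2a$. The supermartingale $X_t-\sum_{i<t}e_i$ is bounded in L¹. Hence $X_t$ converges almost surely, and

$$EX_\infty\le X_0+2a\le G_{s_0}(w-\delta-8a)+2a\le G(s_0,z_0)+2a. \tag{10}$$

*Step 4: almost surely $X_\infty\ge R$.* The following facts hold almost surely.

- $X_t$ and $W_t$ converge, and $V_t\to0$.
- $\varphi(R)\ge W_\infty$. This holds because $W_t\le E[\varphi(R)\mid\text{past}]$, and the right side converges to φ(R).
- Each leaf's empirical frequency differs from the average of its conditional probabilities by o(1).

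Fix such a play and put $z_*=W_\infty-\delta$.

We first show that every limit point x of the plans used in a state is steady at $z_*$. Let $h_t$ be the history at time t. Pass to a subsequence along which $W(h_t\ell)$ has a limit ω(ℓ) for each leaf possible under x. Then ω(ℓ) ≤ b(s(ℓ)) + δ. For expected leaves, $V_t\to0$ forces $\omega(\ell)=W_\infty$, which gives condition 1. In the limit, fairness gives, for every y′,

$$0=\sum_{\ell\text{ unexpected}}p(\ell\mid x,y')(\omega(\ell)-W_\infty)\le\sum_{\ell\text{ unexpected}}p(\ell\mid x,y')(b(s(\ell))-z_*).$$

This is condition 2.

Now choose horizons along which the average payoff tends to R, the state frequencies tend to some μ, and the average plan in each state with μ(s) > 0 converges. The limiting plans are steady at $z_*$, because the steady plans form a closed convex set. By the fact about leaf frequencies, μ is invariant under these plans against y and has average payoff R. So some recurrent class C in the support of μ has rate at least R.

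Let z° be the largest grid point not exceeding $z_*$. Then C is a loop at floor z°. It shares a state s° with a selected loop of rate g ≥ R. That loop is acceptable, since $\varphi(g)\ge\varphi(R)\ge W_\infty\ge z^\circ$. Hence G(s°,z°) ≥ R.

The state s° is visited infinitely often, and $u_t\to z_*-5a<z^\circ$. By monotonicity, $X_t\ge R$ at all late visits to s°. Thus $X_\infty\ge R$, and (10) finishes the proof. □

*Proof of Theorem 4.1.* Proposition 4.5 gives G(s₀,z₀) ≥ F(w) − 2a. By Lemma 4.2, Algorithm 1 guarantees z₀ ≥ w − δ − 9a and earns at least F(w) − 4a. The grid has 3/η + 1 = O(nH²/ε⁸) points. Section 5.1 establishes the running time. □

In a repeated game, every plan is steady at every floor z ≤ b(s₀). The agent can then stop at once and best respond, guarded only by its realized winnings. This explains why a rule of the RWYW type suffices in the setting of [2].

## 5 Methodology

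### 5.1 Computing the strategy

A linear inequality that must hold against every opponent plan can be dualized into linear constraints of size polynomial in the hand [10]. We use this for both loops and Play moves.

**Loops.** Take as variables the state frequencies μ(s) and the scaled plans $\mu(s)x_s$. Steadiness, invariance against y and the exclusion of used states are linear constraints. Maximize the average payoff. Every recurrent class in the support of an optimal solution is a loop of maximum rate. Each floor needs at most n + 1 such programs, and each bias function solves a linear system.

**The floor MDP.** Describe a Play move by x and the numbers q(ℓ,z′) = x(ℓ) Pr(z′ | ℓ). The constraints are q ≥ 0, $\sum_{z'}q(\ell,z')=x(\ell)$, and

$$\sum_{\ell,z'}c(\ell)\,y'(\ell)\,q(\ell,z')\,(z'-z)\ge0\quad\text{for all }y'.$$

Transitions against y are linear in q. Scale each position's move variables by the expected number of times that kind of move is made there. Impose flow conservation with a unit source at (s₀,z₀), and maximize the amount collected on stopping. This is the usual occupation-measure program [17], and it has polynomial size.

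Its optimum is G(s₀,z₀). To see this, restrict moves to the vertices of their polytopes, which gives an equivalent finite MDP. Stopping rewards are nonnegative, so this MDP has an optimal stationary policy that stops in finite expected time. That policy gives a feasible flow.

Conversely, normalize a feasible flow to get a stationary policy, stopping at positions with no flow. The policy's occupation measure is at most the flow. It therefore stops almost surely. Its stopping distribution equals that of the flow, since both have mass one. For M we take the total flow of a basic optimal solution, which has polynomial bit length. This completes the proof of Theorem 4.1.

The computation uses only the numbers b(s) and never runs the baseline. For finite zero-sum stochastic games with observed actions and φ(R) = R, v is the usual mean-payoff value [15]. A recent preprint of Ibsen-Jensen [7] gives a deterministic polynomial-time algorithm that approximates this value at every state to any prescribed additive error. Only the next statement depends on that result.

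**Corollary 5.1.** *Consider a finite zero-sum stochastic game with observed actions, a stationary opponent model, and φ(R) = R. For any attainable w ∈ [0,1], a number in [F(w) − ε, F(w − ε)] can be computed in time polynomial in the input size and 1/ε.*

*Proof.* Compute ṽ within ε/6 of v and set b = max{0, ṽ − ε/3}. A baseline with these guarantees exists, and we may take δ = ε/2. Apply the construction with accuracy ε/2 and output G(s₀,z₀) − 2a. Proposition 4.5 gives the lower bound, and Lemma 4.2 gives the upper bound. □

### 5.2 Opponent model

Safety never relies on the model being correct. The model may also be adaptive: if it is a finite automaton updated deterministically by the announced leaves, its memory can be added to the public state. We now allow the agent to be uncertain which model it faces, so that it must also decide what to risk in order to learn.

**Theorem 5.2.** *Suppose the opponent is drawn once, unobserved, from a known prior over m stationary models. Suppose that at each information set, any two models either agree or differ by at least γ ∈ (0,1] in ℓ₁ distance. Define earnings and F by averaging over the prior. For fixed m and any attainable w, given the baseline, a strategy that guarantees w − δ − ε and earns at least F(w) − ε can be computed in time polynomial in the input size, 1/ε and 1/γ.*

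*Proof.* We replace the mixture by a finite automaton. Put α = ε/(16m) and ζ = 1/⌈128m/(εα²γ²)⌉. The automaton stores weights q on the models and plays their q-mixture in each hand. Call a hand *telling* if it reaches an information set where two models of positive weight differ. Other hands leave the Bayesian posterior unchanged.

Start from the prior, and apply Bayes' rule after each telling hand. At the start and after each update, delete weights below 2α and renormalize. Then round the weights to adjacent multiples of ζ, preserving their sum. After a leaf of probability zero, leave q unchanged. All positive stored weights are at least α.

Fix a finite horizon. Let N be the number of telling hands, and let D be the total ℓ₁ change caused by deleting, renormalizing and rounding. Each model is deleted at most once, so

$$D\le4m\alpha+m\zeta(N+1).$$

Run any strategy against the automaton. At the first information set in a hand where the models differ, the posterior is still q. Some model of positive weight is at distance at least γ/2 from the mixture there. Its weight therefore moves by at least αγ/2 in expected absolute value.

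The posterior is a martingale within the hand. The function ‖q‖₂² lies in [0,1] and is 2-Lipschitz in ℓ₁. Consequently,

$$(\alpha\gamma/2)^2\,EN\le1+2ED.$$

The two displays give EN ≤ 16/(αγ)², and then ED ≤ ε/2.

Changing mixture weights by d in ℓ₁ changes the law of future play by at most d/2 in total variation. Introducing the changes one at a time shows that the automaton and the true mixture induce laws within ε/4 of each other. This holds for every strategy and every horizon, so it also holds for infinite plays. Earnings thus differ by at most ε/4.

The automaton has at most $(1+1/\zeta)^m$ states. Adding it to the public state changes no guarantee. Apply Theorem 4.1 with accuracy ε/2. □

### 5.3 Limits on accuracy

An approximation scheme is the most one can expect, even when the values are obvious.

**Proposition 5.3.** *With ε given in binary, computing a number in [F(w) − ε, F(w − ε)] is #P-hard. This holds for φ(R) = R, w = v(s₀) and a uniformly random model, in perfect-information sessions that are acyclic until absorption and come with an optimal baseline.*

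*Proof.* Take positive integers α₁,…,α_m and L, and put A = L + 2 + Σαᵢ. In stage i ≤ m the opponent picks ξᵢ ∈ {0,1}. With probability 1/(m + 2 − i), play then absorbs at payoff 1/2 + ξᵢαᵢ/(2A). Otherwise it moves to the next stage.

In stage m + 1 the agent either accepts 1/2 or gambles. If it gambles, the opponent chooses between absorbing at 1/2 − L/(2A) and at 1/2 + (L + 2)/(2A). Each stage is the last with probability 1/(m + 1). Every stage has value 1/2, and accepting is optimal.

Measure payoffs relative to 1/2, in units of 1/(2A(m + 1)). A strategy that gambles with probability p(ξ) guarantees $\min_\xi(\xi\cdot\alpha-Lp(\xi))$ and earns E[ξ·α + p(ξ)]. So at a guarantee k ≥ 0 units below the value, the frontier equals

$$\tfrac12\sum_i\alpha_i+E\min\{1,(\xi\cdot\alpha+k)/L\}.$$

This is 1-Lipschitz in k. An ε of polynomial bit length therefore determines E min{L, ξ·α}, which is a multiple of $2^{-m}$. Subtracting the same quantity for L − 1 gives Pr(ξ·α ≥ L). This counts knapsack solutions, which is #P-hard (see [5]). □

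## 6 Conclusion

When losses can be irreversible, relaxing safety to the long run does not remove its conflict with exploitation. That conflict can nevertheless be resolved almost optimally without unfolding the game tree. Expected accounting finances the irreversible decisions, and realized winnings guard the play that follows. The resolution needed for the first ledger does not depend on how long the game lasts.

The result has limits. It gives up ε in both safety and earnings. It needs a baseline with known guarantees, and it assumes that each hand's private information is revealed. The running time is polynomial in the number of public states, which can still be very large. We have not optimized the exponent of ε or tested the method experimentally.

Two questions seem especially worthwhile. One is whether a comparable bound holds when cards stay hidden, where the floor can no longer depend on the leaf. The other is whether the separation assumption in Theorem 5.2 can be removed.
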